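# The exact minimax risk of density estimation from data with an admixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density of one component of a mixture with known varying concentrations. The number of components is fixed, and their densities are bounded and lie in Sobolev balls on $[0,1]$ of arbitrary, possibly different, orders. The only assumption on the concentrations is that the least eigenvalue of their Gram matrix tends to infinity, which is necessary for uniformly consistent estimation of all the components. We find the minimax mean integrated squared error up to a factor $1+o(1)$, both globally and in small neighborhoods of densities that are bounded away from zero. One sieve estimator attains all these bounds without knowing the balls. For two components whose mean concentrations stay away from zero, the risk is one Pinsker term if the admixture is rougher than the principal component, and a sum of two Pinsker terms if it is smoother.

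*2020 Mathematics Subject Classification.* Primary 62G07; Secondary 62G20, 62C20.

*Key words and phrases.* Mixture with varying concentrations, sieve, Pinsker constant, adaptive estimation.

## 1. Introduction and survey of the literature

Suppose that a blood marker $\xi$ is measured for $N$ persons, some of whom carry a certain mutation. The genotypes are not observed, but the family history of person $j$ determines the probability $w_j$ that this person is a carrier. If the marker has density $h_1$ among carriers and $h_2$ among the others, then observation $j$ has density
$$w_jh_1(x)+(1-w_j)h_2(x).$$
How accurately can $h_1$ be recovered, and what is the price of not knowing the admixture $h_2$?

Lodatko and Maĭboroda [9] studied histograms obtained by the sieve maximum likelihood method. They assumed that both densities are bounded above and away from zero, and that $D_N=\sum_j(w_j-\bar w)^2\ge cN$, where $\bar w$ is the mean of the $w_j$. They proved consistency in $L_2$. For Hölder densities of order $\beta$, their Theorem 3.3 bounds the $L_2$ error by $O_{\mathsf P}(N^{-a})$ for every $a<\beta/(4\beta+1)$.

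We construct a different sieve estimator. Under the assumptions of [9] its error is $O_{\mathsf P}(N^{-\beta/(2\beta+1)})$. Our main result is that on Sobolev classes of bounded densities its risk is asymptotically minimax, including the constant. This holds for any fixed number of components with any orders of smoothness. For two components, the condition $D_N\ge cN$ is weakened to $D_N\to\infty$, so the concentrations may be almost constant, or almost all close to $0$ or $1$.

Section 2 describes the model and the estimator. Section 3 contains the results, and Section 4 their proofs.

Unbiased linear weighting for mixtures with varying concentrations goes back to [12]. Kernel estimators for this model were studied in [17, 10], linear and adaptive wavelet estimators in [15], and smoothed likelihood estimators in [18]. For nondegenerate concentrations, the order $N^{-\beta/(2\beta+1)}$ is therefore not new. Fan, Ke and Shi [5] recently found the minimax order for components of a common smoothness. They also treat grouped data with unknown concentrations and a growing number of components, which we do not consider. The fact that a smoother component can improve the *rate* for a rougher one was shown for hidden Markov models in [1]; see [8] for a related effect under contamination. I know of no earlier determination of the exact minimax risk for mixtures with varying concentrations.

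Exact constants originate with Pinsker [14]. For homogeneous samples, including local and adaptive versions, see [4, 7, 3]. Matsuda [13] treats a vector Gaussian sequence under a single ellipsoidal constraint. In our problem each component has its own constraint, and the information matrix depends on the unknown densities and may be arbitrarily ill conditioned. We borrow slowly growing frequency blocks from the Efromovich–Pinsker method (see [3]), estimated efficient weights from [11], and linear aggregation on a separate subsample from [16]. The lower bound follows the van Trees approach of [2, 6].

## 2. The setting of the problem

Fix $M\ge2$. For each $N$ we observe independent variables $\xi_1,\dots,\xi_N$ in $[0,1]$, where $\xi_j$ has density $w_j^{\top}h(x)$. Here $h=(h_1,\dots,h_M)^{\top}$ is an unknown vector of densities, and $w_j=(w_{j1},\dots,w_{jM})^{\top}$ is now a known probability vector, which may depend on $N$. Let
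$$\Gamma=\sum_{j=1}^Nw_jw_j^{\top}$$
have eigenvalues $\gamma_1,\dots,\gamma_M$ and orthonormal eigenvectors $v_1,\dots,v_M$. Our assumption on the concentrations is

**(B)** $\Delta=\Delta_N:=\min_l\gamma_l\to\infty$ as $N\to\infty$.

For $M=2$ put $\bar w=N^{-1}\sum_jw_{j1}$ and $D_N=\sum_j(w_{j1}-\bar w)^2$. Then $\det\Gamma=ND_N$ and the larger eigenvalue lies in $[N/2,N]$. Hence $D_N\le\Delta\le2D_N$.

For $y\in(0,\infty)^M$ define
$$I(y)=\sum_{j=1}^N\frac{w_jw_j^{\top}}{w_j^{\top}y},\qquad V(y)=I(y)^{-1}.$$
Thus $I(\mathbf 1)=\Gamma$ for $\mathbf 1=(1,\dots,1)^{\top}$. We write $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors. Symmetric matrices are ordered as quadratic forms.

**The classes of densities.** Let $c_n(g)=\int_0^1g(x)e^{-2\pi \mathrm inx}dx$. For $\beta>0$ put
$$\|g\|_{(\beta)}^2=\sum_{n\in\mathbb Z}|2\pi n|^{2\beta}|c_n(g)|^2,\qquad [g]_\beta=\min_q\|g-q\|_{(\beta)},$$
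where $q$ runs over the polynomials of degree at most $\lceil\beta\rceil$. If $\beta$ is an integer, then $[g]_\beta\le\|g^{(\beta)}\|_2$, with no periodicity required of $g$.

Fix $\beta_i>0$, $Q_i>0$ and $U>1$. The global class $\Sigma$ consists of the vectors of densities with
$$h_i\le U,\qquad [h_i]_{\beta_i}^2\le Q_i,\qquad i=1,\dots,M.$$
These densities may vanish. For the local problem, fix a vector of densities $f$ such that

**(A)** $0<u\le f_i(x)\le U$ for all $x$, and $[f_i]_{\beta_i}<\infty$, $i=1,\dots,M$.

The local class $\Sigma(f,\delta)$ consists of the vectors of densities with
$$\|h_i-f_i\|_\infty\le\delta,\qquad [h_i-f_i]_{\beta_i}^2\le Q_i,\qquad i=1,\dots,M.$$
Our lower bounds use only trigonometric polynomials as perturbations. So all results remain true if the balls are defined by $\|g\|_{(\beta)}$ or, for integer $\beta$, by $\|g^{(\beta)}\|_2$.

We now construct the estimator for large $N$. Let $L$ be the least odd integer with $L\ge\ln\Delta$.

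**The basis.** For $r=1,\dots,L$ put
$$\varphi_r(x)=L^{-1/2}\sum_{|n|<L/2}e^{2\pi \mathrm in(x-r/L)},\qquad F_r=\varphi_r^2.$$
The functions $\varphi_r$ are real and orthonormal, $F_r$ is the Fejér kernel centered at $r/L$, and $\sum_rF_r=L$. The $\varphi_r$ form level $0$ of the basis. Level $k\ge1$ consists of
$$\sqrt2\,\varphi_r(x)\cos2\pi kLx,\qquad \sqrt2\,\varphi_r(x)\sin2\pi kLx,\qquad r=1,\dots,L.$$
Since $\varphi_r\varphi_{r'}$ has degree less than $L$, level $k$ is an orthonormal basis of the real trigonometric polynomials with frequencies $\bigl||n|-kL\bigr|<L/2$. All the levels together form an orthonormal basis $(\psi_\nu)$ of $L_2[0,1]$. In formulas involving $\nu$, the letters $k$ and $r$ denote the level and the position of $\psi_\nu$. We have
$$\psi_\nu^2\le2F_r\le 2L,\qquad\sum_{\nu\text{ of level }k}\psi_\nu^2\le2L.\tag{1}$$
Put $\theta_\nu=\int h\psi_\nu\,dx\in\mathbb R^M$.

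**The subsamples.** Fix a nonrandom partition $J_0,J_1,J_2$ of $\{1,\dots,N\}$ such that $\Gamma_t=\sum_{j\in J_t}w_jw_j^{\top}$ satisfies
$$\frac{\Gamma}{2L}\le\Gamma_t\le\frac{3\Gamma}{2L},\qquad t=1,2.\tag{2}$$
To see that one exists, assign the indices independently to $J_1$ and to $J_2$, each with probability $1/L$. The expected squared Frobenius norm of $\Gamma^{-1/2}\Gamma_t\Gamma^{-1/2}-L^{-1}\mathrm{Id}$ is at most $L^{-1}\sum_j(w_j^{\top}\Gamma^{-1}w_j)^2\le M/(L\Delta)$. So (2) fails with probability at most $8LM/\Delta\to0$.

**Estimators of the coefficients.** Put
$$X_\nu^t=\sum_{j\in J_t}\Gamma_t^{-1}w_j\psi_\nu(\xi_j),\qquad t=0,1.$$
Let $\tilde h$ be obtained from $\sum_{\nu:\,k\le\sqrt\Delta}X^1_\nu\psi_\nu$ by truncating each coordinate to $[1/L,L]$. Define $I_0$ and $V_0$ like $I$ and $V$, but with the sum over $J_0$, and put
$$Y_\nu=\sum_{j\in J_0}\frac{V_0(\tilde h(\xi_j))\,w_j}{w_j^{\top}\tilde h(\xi_j)}\,\psi_\nu(\xi_j).$$

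**The sieve.** Let $k_0=0$ and $k_{m+1}=k_m+1+\lfloor k_m/L\rfloor$. The *group* $G=(m,r)$ consists of all $\nu$ with position $r$ and level $k_m\le k<k_{m+1}$. Let $\mathcal S_G$ be the linear span of the functions
$$\sum_{\nu\in G}X^0_{\nu i}\psi_\nu,\qquad\sum_{\nu\in G}Y_{\nu i}\psi_\nu,\qquad\sum_{\nu\in G}\Bigl(\int_0^1x^d\psi_\nu(x)\,dx\Bigr)\psi_\nu,$$
where $1\le i\le M$ and $0\le d\le L$. Let $\mathcal S$ be the closed orthogonal sum of all the $\mathcal S_G$, and let $\mathcal S_l$ be the sum of those with $k_m\le\gamma_l^L$. With $\phi$ running over an orthonormal basis of $\mathcal S_l$, define
$$\hat g_l=\sum_\phi\Bigl(\sum_{j\in J_2}v_l^{\top}\Gamma_2^{-1}w_j\,\phi(\xi_j)\Bigr)\phi,\qquad\hat h=\sum_{l=1}^Mv_l\,\hat g_l.\tag{3}$$
The estimator does not depend on $\beta_i$, $Q_i$, $u$, $U$, $f$ or $\delta$. Each eigendirection of $\Gamma$ has a sieve of its own size. This is why we need no relation between the eigenvalues, or between $\Delta$ and $N$.

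## 3. Main results

We state the results for $h_1$; the other components are covered by renumbering. For a positive definite matrix $V$ and a nonnegative diagonal matrix $\Lambda$, put
$$\Psi(V,\Lambda)=\min\bigl\{a^{\top}Va:\ a=e_1-\Lambda^{1/2}b,\ |b|\le1\bigr\}.$$
For $\lambda\in[0,\infty)^M$ and $\omega\ge0$ let $\Lambda(\omega)=\operatorname{diag}(\lambda_i\omega^{2\beta_i})$. Define
$$\mathcal R_N(f)=\inf_{\lambda:\,\lambda_1>0}\Bigl\{\sum_{i=1}^M\lambda_iQ_i+\frac1\pi\int_0^1\!\!\int_0^\infty\Psi\bigl(V(f(x)),\Lambda(\omega)\bigr)\,d\omega\,dx\Bigr\}.\tag{4}$$
Below, $\inf_{\check h}$ is taken over all estimators, and $A_N\sim B_N$ means that $A_N/B_N\to1$.

**Theorem 3.1.** *Assume* (A) *and* (B). *For every $\delta>0$,*
$$\liminf_{N\to\infty}\ \mathcal R_N(f)^{-1}\inf_{\check h}\sup_{h\in\Sigma(f,\delta)}\mathsf E\|\check h-h_1\|_2^2\ge1.\tag{5}$$
*There is a constant $C$ such that, for all $0<\delta\le u/2$, the estimator* (3) *satisfies*
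$$\limsup_{N\to\infty}\ \mathcal R_N(f)^{-1}\sup_{h\in\Sigma(f,\delta)}\mathsf E\|\hat h_1-h_1\|_2^2\le1+C\delta.\tag{6}$$

The same estimator is asymptotically minimax on the global class.

**Theorem 3.2.** *Assume* (B). *Then*
$$\sup_{h\in\Sigma}\mathsf E\|\hat h_1-h_1\|_2^2\ \sim\ \inf_{\check h}\sup_{h\in\Sigma}\mathsf E\|\check h-h_1\|_2^2\ \sim\ \mathcal R_N(\mathbf 1).$$

Without (B), no estimator of the whole vector $h$ is uniformly consistent on $\Sigma$. Indeed, let $v$ be a unit eigenvector for the eigenvalue $\Delta$. For a small fixed $c>0$, both $\mathbf 1+cv\cos2\pi x$ and $\mathbf 1$ belong to $\Sigma$. Their $L_2$ distance is $c/\sqrt2$, while the Kullback–Leibler divergence between the laws of the sample is at most $c^2\Delta/2$.

For two components, (4) can be evaluated. Let
$$P(\beta,Q,\mu)=\bigl((2\beta+1)Q\bigr)^{\frac1{2\beta+1}}\Bigl(\frac{\beta\mu}{\pi(\beta+1)}\Bigr)^{\frac{2\beta}{2\beta+1}}$$
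be Pinsker's risk; a homogeneous sample of size $N$ corresponds to $\mu=1/N$. With $I$ and $V$ evaluated at $f(x)$, put
$$\mu_0=\int_0^1\frac{dx}{I_{11}},\qquad\mu_1=\int_0^1V_{11}\,dx,\qquad\mu_2=\int_0^1V_{22}\,dx,$$
$$P_0=P(\beta_1,Q_1,\mu_0),\qquad P_1=P(\beta_1,Q_1,\mu_1),\qquad P_2=P(\beta_2,Q_2,\mu_2).$$
In the global case $f=\mathbf 1$,
$$\mu_0=\frac1{\sum_jw_{j1}^2},\qquad\mu_1=\frac{\sum_jw_{j2}^2}{ND_N},\qquad\mu_2=\frac{\sum_jw_{j1}^2}{ND_N}.$$

**Theorem 3.3.** *Let $M=2$. Assume* (A), *$D_N\to\infty$, and that $\bar w$ stays in a compact subset of $(0,1)$.*

1. *If $\beta_2<\beta_1$, then $\mathcal R_N(f)\sim P_1$.*
2. *If $\beta_2>\beta_1$, then*
$$\mathcal R_N(f)\sim P_0+\Bigl(\frac{1-\bar w}{\bar w}\Bigr)^2P_2\asymp N^{-\frac{2\beta_1}{2\beta_1+1}}+D_N^{-\frac{2\beta_2}{2\beta_2+1}}.$$
3. *If $\beta_2=\beta_1$, then $cP_1\le\mathcal R_N(f)\le P_1$ for some $c>0$. The equality $\mathcal R_N(f)=P_1$ holds if and only if*
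$$Q_2\,\mu_1\ge Q_1\int_0^1\frac{V_{12}^2}{V_{11}}\,dx.\tag{7}$$

The quantity $P_1$ is the bound one gets by first removing the admixture with unbiased weights and then smoothing. It can be of the wrong order. For example, if $\beta_1=1$, $\beta_2=2$ and $D_N\asymp N^{9/10}$, then $P_1\asymp N^{-3/5}$, whereas the minimax risk has order $N^{-2/3}$.

Known and parametric admixtures are also considered in [9]. If the admixture is smoother and $D_N$ is not too small, such knowledge does not even improve the constant.

**Corollary 3.4.** *In case* 2 *of Theorem* 3.3, *suppose that*
$$D_N\,N^{-\frac{\beta_1(2\beta_2+1)}{\beta_2(2\beta_1+1)}}\to\infty,$$
*as is the case when $D_N\ge cN$. Then $\mathcal R_N(f)\sim P_0$, and* (5) *remains true when the supremum is restricted to $h_2=f_2$.*

The last statement gives a direct comparison with Theorems 3.1 and 3.3 of [9], whose assumptions imply $\Delta\ge cN$.

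**Theorem 3.5.** *Assume* (B), *and let $h_1,\dots,h_M$ be fixed bounded densities. Then $\mathsf E\|\hat h_1-h_1\|_2^2\to0$. If all the $h_i$ satisfy a Hölder condition of order $\beta\in(0,1]$, then $\mathsf E\|\hat h_1-h_1\|_2^2=O(\Delta^{-2\beta/(2\beta+1)})$.*

## 4. Proofs of the theorems

Throughout, $N$ is sufficiently large. Positive constants $c$ and $C$ may depend on $M,\beta_i,Q_i,u,U,f$, but not on $N$, $\lambda$, $\delta$ or the element $h$ of the class. The terms $o(1)$ are uniform in $h$ and $\lambda$. We write
$$\sigma^2=(\Gamma^{-1})_{11}=\sum_l\frac{v_{l1}^2}{\gamma_l},\qquad\omega_k=2\pi kL,\qquad p=\frac1{2\max_i\beta_i+1}.$$

The function $\Psi$ is nondecreasing and homogeneous of degree one in $V$. It is nonincreasing in each entry of $\Lambda$, and it is at most $V_{11}$. Put $\kappa(y,y')=\max_iy_i/y_i'$. Since $w_j^{\top}y\le\kappa(y,y')w_j^{\top}y'$,
$$I(y')\le\kappa(y,y')I(y),\qquad V(y)\le\kappa(y,y')V(y').\tag{8}$$
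In particular, $u\Gamma^{-1}\le V(y)\le U\Gamma^{-1}$ for $y\in[u,U]^M$.

**Lemma 4.1.** *We have*
$$\Psi(V,\Lambda)=\sup_{z\in\mathbb R^M}\Bigl\{\frac{z_1^2}{1+z^{\top}V^{-1}z}-z^{\top}\Lambda z\Bigr\}.\tag{9}$$
*Call a measurable field $z(x,\omega)\in\mathbb R^M$ admissible if $\pi^{-1}\iint\omega^{2\beta_i}z_i^2\,d\omega\,dx\le Q_i$ for all $i$. Every admissible field satisfies*
$$\mathcal R_N(f)\ge\frac1\pi\iint\frac{z_1^2}{1+z^{\top}I(f(x))z}\,d\omega\,dx.\tag{10}$$
*Moreover,*
$$\mathcal R_N(f)\ge c\sum_lv_{l1}^2\gamma_l^{p-1}\ge c\,\Delta^p\sigma^2.\tag{11}$$

*Proof.* By the minimax theorem for a bilinear function on compact convex sets,
$$\Psi^{1/2}=\min_{|b|\le1}\ \max_{z^{\top}V^{-1}z\le1}z^{\top}(e_1-\Lambda^{1/2}b)=\max_{z^{\top}V^{-1}z=1}\bigl(|z_1|-|\Lambda^{1/2}z|\bigr)_+.$$
For $A,B\ge0$ we have $\sup_{t\ge0}\{tA^2/(1+t)-tB^2\}=(A-B)_+^2$. Maximizing the expression in (9) along each ray $\sqrt t\,z$ therefore proves (9). Substituting (9) into (4) gives (10).

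For each $l$, the field $z=\gamma_l^{-1/2}v_l\mathbb 1\{\omega\le c_0\gamma_l^p\}$ with $c_0=\min(1,Q_1,\dots,Q_M)$ is admissible, and $z^{\top}I(f)z\le1/u$. Hence $\mathcal R_N(f)\ge cv_{l1}^2\gamma_l^{p-1}$. Averaging over $l$ gives (11). □

Put
$$y_r=\int F_rf\,dx\in[u,U]^M,\qquad\eta_r=\int F_r|f-y_r|\,dx,\qquad\bar\eta=\frac1L\sum_r\eta_r.$$
For $\lambda_1>0$ define the finite quantities
$$\Phi(y)=\frac1\pi\int_0^\infty\Psi(V(y),\Lambda(\omega))\,d\omega,\qquad\bar\Phi=\int_0^1\Phi(f(x))\,dx.$$
With $Q=(Q_1,\dots,Q_M)^\top$, formula (4) reads $\mathcal R_N(f)=\inf_\lambda(\lambda^{\top}Q+\bar\Phi)$.

**Lemma 4.2.** *We have $\bar\eta\to0$. For all real $t_1,\dots,t_L$,*
$$\Bigl|\frac1L\sum_rt_r\Phi(y_r)-\bar\Phi\Bigr|\le C\Bigl(\bar\eta+\frac1L\sum_r|t_r-1|\Bigr)\bar\Phi.$$

*Proof.* As a function of $f$, the quantity $\bar\eta$ is a seminorm bounded by $2\int|f|$. It tends to zero for continuous periodic $f$, because the Fejér kernels form an approximate identity. Such functions are dense in $L_1$, so $\bar\eta\to0$ in general.

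By (8), on $[u,U]^M$ we have $u\Phi(\mathbf 1)\le\Phi(y)\le U\Phi(\mathbf 1)$ and $|\Phi(y)-\Phi(y')|\le C|y-y'|\Phi(\mathbf 1)$. The inequality now follows from $\bar\Phi=L^{-1}\sum_r\int F_r\Phi(f)\,dx$. □

Let $\tau(K)=\sum_i\sum_{|n|>K}|c_n(h_i)|^2$. Then $\sum_{\nu:\,k>K}|\theta_\nu|^2\le\tau(K)$. Uniformly on $\Sigma$, and on $\Sigma(f,\delta)$ for $\delta\le u/2$,
$$\tau(K)\le CK^{-p_0}\quad(K\ge1),\qquad p_0=\min(1,2\beta_1,\dots,2\beta_M).\tag{12}$$
Indeed, $h_i=q_i+g_i$, where $q_i$ is a polynomial of degree at most $\lceil\beta_i\rceil$, $\int g_i=0$ and $\|g_i\|_{(\beta_i)}\le C$. Then $\|q_i\|_2\le C$. So the coefficients of $q_i$ are bounded, and $|c_n(q_i)|\le C/|n|$.

**Lemma 4.3.** *If all $h_i\le2U$, then*
$$\mathsf E\|\hat h_1-h_1\|_2^2\le\mathsf E\operatorname{dist}^2(h_1,\mathcal S)+C\sum_lv_{l1}^2\Bigl(\frac{\ln^6\gamma_l}{\gamma_l}+\tau(\gamma_l^L)\Bigr).\tag{13}$$
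*The last sum is $o(\mathcal R_N(f))$ uniformly on $\Sigma(f,\delta)$ for $\delta\le u/2$, and $o(\mathcal R_N(\mathbf 1))$ uniformly on $\Sigma$.*

*Proof.* Condition on the observations in $J_0\cup J_1$. Let $\Pi$ and $\Pi_l$ be the orthogonal projections onto $\mathcal S$ and $\mathcal S_l$. Since $\hat h_1\in\mathcal S$ and $h_1=\sum_lv_{l1}v_l^{\top}h$,
$$\|\hat h_1-h_1\|_2^2\le\operatorname{dist}^2(h_1,\mathcal S)+M\sum_lv_{l1}^2\|\hat g_l-\Pi(v_l^{\top}h)\|_2^2.$$
The conditional mean of $\hat g_l$ is $\Pi_l(v_l^{\top}h)$. The range of $\Pi-\Pi_l$ involves only levels above $\gamma_l^L$. So the squared bias in term $l$ is at most $\tau(\gamma_l^L)$.

By (2), each coefficient of $\hat g_l$ has variance at most $2Uv_l^{\top}\Gamma_2^{-1}v_l\le4UL/\gamma_l$. Since $k_1=1$ and $k_{m+1}\ge(1+1/L)k_m$,
$$\dim\mathcal S_l\le L(2M+L+1)(2+2L^2\ln\gamma_l).$$
As $L\le2\ln\gamma_l$, this proves (13). On the classes, (12) gives $\tau(\gamma_l^L)\le C/\gamma_l$. The last assertion then follows by comparing (13) with (11) term by term. □

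The vectors $X^t_\nu$ are unbiased for $\theta_\nu$, and (1) gives
$$\sum_{\nu\text{ of level }k}\operatorname{Cov}X_\nu^t\le2L\,\Gamma_t^{-1}.\tag{14}$$
The vectors $Y_\nu$ satisfy a local version of this bound.

**Lemma 4.4.** *Let $h\in\Sigma(f,\delta)$ and $\delta\le u/2$. Then $\mathsf EY_\nu=\theta_\nu$ and $\operatorname{Cov}Y_\nu\le(1+\varepsilon_r)V(y_r)$ for all $\nu$, where $\varepsilon_r\ge0$ and $L^{-1}\sum_r\varepsilon_r\le C\delta+o(1)$.*

*Proof.* For large $N$ we have $1/L\le h_i\le L$, so the truncation in $\tilde h$ does not increase the error. By (2), (12) and (14),
$$\mathsf E\int|\tilde h-h|^2dx\le CL^2\Delta^{-1/2}+C\Delta^{-p_0/2}=o(L^{-2}).\tag{15}$$
Given $\tilde h$, the mean of $Y_\nu$ is $\int V_0(\tilde h)I_0(\tilde h)h\psi_\nu\,dx=\theta_\nu$. Hence $\operatorname{Cov}Y_\nu$ is the expectation of the conditional covariance. By (8), the latter is at most
$$\int\psi_\nu^2\,\kappa(h,\tilde h)V_0(\tilde h)\,dx\le V_0(y_r)\int\psi_\nu^2\,\kappa(h,\tilde h)\,\kappa(\tilde h,h)\,\kappa(h,y_r)\,dx.$$
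The product of the three factors $\kappa$ is at most
$$(1+L|\tilde h-h|)^2\Bigl(1+\frac{\delta+|f-y_r|}{u}\Bigr)\le1+CH_r,$$
where $H_r=L|\tilde h-h|+L^2|\tilde h-h|^2+\delta+|f-y_r|$. By (1), the last integral is therefore at most $1+C\int F_rH_r$. By (15) and Lemma 4.2,
$$\frac1L\sum_r\mathsf E\int F_rH_r\,dx\le\delta+o(1).$$
Finally, (2) gives $I_0(y_r)\ge I(y_r)-3\Gamma/(uL)\ge(1-3U/(uL))I(y_r)$. Thus $V_0(y_r)\le(1+C/L)V(y_r)$, which completes the proof. □

*Proof of Theorem* 3.1: *the upper bound.* Write $h=q+g$, where the $q_i$ are polynomials of degree at most $\lceil\beta_i\rceil$ and $g_i=g_i'+g_i''$. Here $\|g_i'\|^2_{(\beta_i)}\le Q_i$, while $g_i''$ depends only on $f$ and $\|g_i''\|_{(\beta_i)}<\infty$. Let $q_\nu,g_\nu\in\mathbb R^M$ be the coefficients of $q$ and $g$. Since $L\to\infty$,
$$\sum_\nu\omega_{(k-1)_+}^{2\beta_i}g_{\nu i}^2\le\sum_{|n|>L}|2\pi n|^{2\beta_i}|c_n(g_i)|^2\le Q_i+o(1).\tag{16}$$

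Take any $\lambda$ with $\lambda_1>0$. For a group $G=(m,r)$ put $\Lambda_m=\Lambda(\omega_{(k_m-1)_+})$, and let $a_G=e_1-\Lambda_m^{1/2}b_G$ attain the minimum in $\Psi(V(y_r),\Lambda_m)$. Once $L\ge\max_i\lceil\beta_i\rceil$, the space $\mathcal S_G$ contains
$$\sum_{\nu\in G}\bigl(a_G^{\top}(Y_\nu-q_\nu)+q_{\nu1}\bigr)\psi_\nu.\tag{17}$$
The coefficient of $\psi_\nu$ in (17) differs from $\theta_{\nu1}$ by $a_G^{\top}(Y_\nu-\theta_\nu)-b_G^{\top}\Lambda_m^{1/2}g_\nu$. The first term is centered. The second is nonrandom, and its square is at most $g_\nu^{\top}\Lambda_mg_\nu$. Lemma 4.4 and (16) give
$$\mathsf E\operatorname{dist}^2(h_1,\mathcal S)\le(1+o(1))\lambda^{\top}Q+\sum_G\sum_{\nu\in G}(1+\varepsilon_r)\Psi(V(y_r),\Lambda_m).$$

If $k_m\le k<k_{m+1}$, then $k\le(1+1/L)k_m$, so $\omega_{(k_m-1)_+}\ge\omega_{k-2}/(1+1/L)$. Bound the terms with $k\le2$ by $U\sigma^2$, and compare the others with an integral. Writing $m(k)$ for the block containing $k$, we get for $y\in[u,U]^M$
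$$\sum_{k\ge0}\Psi(V(y),\Lambda_{m(k)})\le3U\sigma^2+\frac{1+1/L}{2L}\,\Phi(y).\tag{18}$$
Each pair $(k,r)$ corresponds to at most two indices $\nu$. Lemma 4.2 now yields
$$\mathsf E\operatorname{dist}^2(h_1,\mathcal S)\le(1+C\delta+o(1))(\lambda^{\top}Q+\bar\Phi)+CL\sigma^2.$$
By (11), $L\sigma^2=o(\mathcal R_N(f))$. Taking the infimum over $\lambda$ and applying Lemma 4.3 proves (6). □

*Proof of Theorem* 3.1: *the lower bound.* The left side of (5) is nondecreasing in $\delta$. It is therefore enough to bound it below by $(1-\varepsilon)^3(1-C\delta)$ for all small fixed $\delta\le u/2$ and $\varepsilon>0$.

*Step 1. The information.* Put
$$V_r=\frac{V(y_r)}{1+(2\delta+4\eta_r)/u}.$$
For $h\in\Sigma(f,\delta)$ we have $\kappa(y_r,h)\le1+2(\delta+|f-y_r|)/u$. So (1) and (8) imply
$$\int\psi_\nu^2\,I(h(x))\,dx\le V_r^{-1}.\tag{19}$$
For a nonnegative definite matrix $S$ define
$$\begin{aligned}\mathcal B(V,S)&=\min_a\{(e_1-a)^{\top}S(e_1-a)+a^{\top}Va\}\\&=e_1^{\top}S^{1/2}\bigl(\mathrm{Id}+S^{1/2}V^{-1}S^{1/2}\bigr)^{-1}S^{1/2}e_1.\end{aligned}$$
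Both expressions equal $(S-S(S+V)^{-1}S)_{11}$. The function $\mathcal B$ is concave in $S$, and
$$0\le\mathcal B(V,S)\le\min(S_{11},V_{11}),\qquad\mathcal B(V,zz^{\top})=\frac{z_1^2}{1+z^{\top}V^{-1}z}.$$

*Step 2. The covariances of the prior.* Let $T=\lceil\Delta^{p/2}\rceil$. Consider finitely supported arrays of nonnegative definite matrices $S_\nu$, indexed by the $\nu$ with $k\ge T$. Let $B^*$ be the supremum of $\sum_\nu\mathcal B(V_r,S_\nu)$ under the constraints
$$\sum_\nu\omega_{k+1}^{2\beta_i}(S_\nu)_{ii}\le Q_i,\qquad i=1,\dots,M.$$
The objective is concave, $B^*\le Q_1$, and the zero array satisfies the constraints strictly. By the Lagrange multiplier theorem, there is $\lambda\ge0$ such that
$$\begin{aligned}B^*&=\lambda^{\top}Q+\sum_{\nu:\,k\ge T}\ \sup_{S\ge0}\bigl\{\mathcal B(V_r,S)-\operatorname{tr}\bigl(\Lambda(\omega_{k+1})S\bigr)\bigr\}\\&\ge\lambda^{\top}Q+\sum_{\nu:\,k\ge T}\Psi(V_r,\Lambda(\omega_{k+1})).\end{aligned}$$
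The inequality follows from (9) by taking $S=zz^{\top}$. We have $\lambda_1>0$, since otherwise each term would be at least $1/(V_r^{-1})_{11}$ and the series would diverge. By monotonicity in $\omega$,
$$\sum_{k\ge T}\Psi(V(y_r),\Lambda(\omega_{k+1}))\ge\frac{\Phi(y_r)}{2L}-(T+1)U\sigma^2.$$
By (11), $LT\sigma^2=o(\mathcal R_N(f))$. Lemma 4.2 therefore gives $B^*\ge(1-C\delta-o(1))\mathcal R_N(f)$.

Take a feasible array with value at least $(1-1/L)B^*$. Replace $S_\nu$ by zero whenever $\omega_{k+1}^{2\beta_i}(S_\nu)_{ii}>Q_i/T$ for some $i$. This affects at most $MT$ matrices, so the value decreases by at most $MTU\sigma^2=o(\mathcal R_N(f))$. Then multiply the array by $(1-\varepsilon)^3$. By concavity, the resulting array satisfies
$$\sum_\nu\mathcal B(V_r,S_\nu)\ge(1-\varepsilon)^3(1-C\delta-o(1))\mathcal R_N(f),\tag{20}$$
$$\sum_\nu\omega_{k+1}^{2\beta_i}(S_\nu)_{ii}\le(1-\varepsilon)^3Q_i,\qquad\max_\nu\omega_{k+1}^{2\beta_i}(S_\nu)_{ii}\le Q_i/T.\tag{21}$$

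*Step 3. The prior.* Let $\zeta=(\zeta_\nu)$ consist of independent standard Gaussian vectors in $\mathbb R^M$, indexed by the support of the array. Put
$$g^\zeta=\sum_\nu S_\nu^{1/2}\zeta_\nu\psi_\nu,\qquad\rho(\zeta)=\max_i\max\Bigl\{\frac{\|g_i^\zeta\|_{(\beta_i)}}{\sqrt{Q_i}},\frac{\|g_i^\zeta\|_\infty}\delta\Bigr\}.$$
Each $g_i^\zeta$ has integral zero. Hence $f+g^\zeta\in\Sigma(f,\delta)$ whenever $\rho(\zeta)\le1$. We claim that
$$\mathsf P\{\rho(\zeta)>1-\varepsilon\}\to0,\qquad\mathsf E\rho(\zeta)\le M+o(1).\tag{22}$$

First, $\|g_i^\zeta\|_{(\beta_i)}^2\le\sum_\nu\omega_{k+1}^{2\beta_i}(S_\nu^{1/2}\zeta_\nu)_i^2$. By (21), this sum has mean at most $(1-\varepsilon)^3Q_i$ and variance at most $2Q_i^2/T$. So it exceeds $(1-\varepsilon)^2Q_i$ with probability tending to zero.

Next, consider the part of $g_i^\zeta$ with levels $2^nT\le k<2^{n+1}T$. It is a Gaussian trigonometric polynomial of degree at most $d_n=2^{n+1}TL$. By (1) and (21), its variance at each point is at most $2LQ_i(2^nT)^{-2\beta_i}$. By Bernstein's inequality for the derivative, its sup norm is at most twice its largest absolute value at $8d_n$ equidistant points. The usual bound for Gaussian maxima gives
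$$\mathsf E\|g_i^\zeta\|_\infty\le C\sum_{n\ge0}(2^nT)^{-\beta_i}\sqrt{L\ln d_n}\to0.$$
This proves (22).

The function $\rho$ is a seminorm. For a unit vector $e$, conditioning on $e^{\top}\zeta$ and applying Jensen's inequality gives $\mathsf E\rho(\zeta)\ge\sqrt{2/\pi}\,\rho(e)$. Thus the Lipschitz constant of $\rho$ is bounded. Put
$$\chi=\min\{1,(1-\rho)_+/\varepsilon\}.$$
The gradient of $\chi$ is bounded by $C/\varepsilon$ and vanishes almost everywhere on $\{\rho\le1-\varepsilon\}$. By (22), $\mathsf E\chi^2\to1$ and $\mathsf E|\nabla\chi|^2\to0$.

Let the prior density $\varpi$ be the standard Gaussian density multiplied by $\chi^2/\mathsf E\chi^2$. It is supported by $\{\rho\le1\}$. If $\partial$ denotes differentiation with respect to $\zeta_\nu$ along $d\in\mathbb R^M$, then
$$\int\frac{(\partial\varpi)^2}{\varpi}\le\frac{\mathsf E(2\partial\chi-\chi\,d^{\top}\zeta_\nu)^2}{\mathsf E\chi^2}\le(1+o(1))|d|^2,\tag{23}$$
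uniformly in $\nu$ and $d$.

*Step 4. The van Trees argument.* Let $\ell_\zeta$ be the likelihood for $h=f+g^\zeta$, and let $\mathsf E_\varpi$ denote expectation over both the prior and the sample. For an estimator $\check h$ with finite maximal risk, put $\check\theta_\nu=\int\check h\psi_\nu\,dx$. The density $\varpi$ is Lipschitz with Gaussian decay. On its support, $\ell_\zeta$ is a polynomial in $\zeta$ that is bounded above and away from zero. Integration by parts in $\zeta_\nu$ gives
$$\mathsf E_\varpi\bigl[(\check\theta_\nu-\theta_{\nu1})\,\partial\ln(\varpi\ell_\zeta)\bigr]=e_1^{\top}S_\nu^{1/2}d.$$
Given $\zeta$, the score $\partial\ln\ell_\zeta$ has mean zero and variance
$$d^{\top}S_\nu^{1/2}\Bigl(\int\psi_\nu^2I(h)\,dx\Bigr)S_\nu^{1/2}d.$$
By the Cauchy–Schwarz inequality, (19) and (23),
$$\mathsf E_\varpi(\check\theta_\nu-\theta_{\nu1})^2\ge(1-o(1))\sup_{d\ne0}\frac{(e_1^{\top}S_\nu^{1/2}d)^2}{d^{\top}\bigl(\mathrm{Id}+S_\nu^{1/2}V_r^{-1}S_\nu^{1/2}\bigr)d}=(1-o(1))\mathcal B(V_r,S_\nu).$$
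Sum over $\nu$ and apply Bessel's inequality and (20). This proves (5). □

*Proof of Theorem* 3.2. For $\delta\le U-1$ we have $\Sigma(\mathbf 1,\delta)\subset\Sigma$. So the lower bound follows from (5).

For the upper bound, note that (16) holds on $\Sigma$ with $g''=0$. In (17), replace $Y_\nu$ by $X^0_\nu$, and take for $a_G$ a minimizer $a_m$ in $\Psi(\Gamma^{-1},\Lambda_m)$, the same for all $r$. The bias is bounded as before. By (2) and (14), the total variance at level $k$ is at most
$$2L\,a_{m(k)}^{\top}\Gamma_0^{-1}a_{m(k)}\le\frac{2L}{1-3/L}\,\Psi(\Gamma^{-1},\Lambda_{m(k)}).$$
Now (18) with $y=\mathbf 1$ gives
$$\mathsf E\operatorname{dist}^2(h_1,\mathcal S)\le(1+o(1))(\lambda^{\top}Q+\Phi(\mathbf 1))+CL\sigma^2.$$
Take the infimum over $\lambda$, and apply (11) and Lemma 4.3. □

*Proof of Theorem* 3.3. In this proof the constants also depend on the range of $\bar w$. We have $\Gamma_{11}\asymp\Gamma_{22}\asymp N$ and $\det\Gamma=ND_N$. By (8), uniformly in $x$,
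$$I_{11}\asymp N,\qquad V_{11}\asymp V_{22}\asymp1/D_N,\qquad|V_{12}|\le C/D_N.$$
For a triple $(\beta,Q,\mu)$ put
$$W=\Bigl(\frac{\pi(\beta+1)(2\beta+1)Q}{\beta\mu}\Bigr)^{\frac1{2\beta+1}},\qquad\alpha(\omega)=\bigl(1-(\omega/W)^\beta\bigr)_+.$$
Direct integration over $\omega\in(0,\infty)$ gives
$$P(\beta,Q,\mu)=QW^{-2\beta}+\frac\mu\pi\int\alpha^2=\frac\mu\pi\int\alpha,\qquad\frac\mu\pi\int\frac{\omega^{2\beta}\alpha}{1-\alpha}=Q.\tag{24}$$
Let $W_t$ and $\alpha_t$ correspond to the triple that defines $P_t$, $t=0,1,2$. All the $W_t$ tend to infinity. Define the fields
$$z^{(0)}=\sqrt{\frac{\alpha_0}{1-\alpha_0}}\,\frac{e_1}{\sqrt{I_{11}}},\qquad z^{(t)}=\sqrt{\frac{\alpha_t}{1-\alpha_t}}\,\frac{Ve_t}{\sqrt{V_{tt}}},\quad t=1,2.$$
For these fields the integrand in (10) equals $\alpha_0/I_{11}$, $\alpha_1V_{11}$ and $\alpha_2s^2V_{22}$ respectively, where
$$s=s(x)=I_{12}/I_{11}=-V_{12}/V_{22}\in[0,C].$$
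Taking $\lambda=(W_1^{-2\beta_1},0)$ and $a=\alpha_1e_1$ in (4) shows that $\mathcal R_N(f)\le P_1$ in all cases.

*Case 1.* Consider $z^{(1)}\mathbb 1\{\omega\ge\varepsilon W_1\}$. It satisfies the first admissibility constraint by (24). Its second constraint integral is at most $CQ_1(\varepsilon W_1)^{2\beta_2-2\beta_1}\to0$. So (10) gives $\mathcal R_N(f)\ge(1-C\varepsilon)P_1$ for large $N$, and $\varepsilon>0$ is arbitrary.

*Case 2.* Here $W_2=o(W_0)$, because $D_N\le N$. Let $s_-$ and $s_+$ be the infimum and the supremum of $s$. Consider
$$(1-\varepsilon)\bigl(z^{(0)}\mathbb 1\{\omega\ge\varepsilon W_0\}+z^{(2)}\mathbb 1\{\omega\ge\varepsilon W_2\}\bigr).$$
For large $N$ the two summands have disjoint supports. The second contributes at most $CQ_2(\varepsilon W_2)^{2\beta_1-2\beta_2}\to0$ to the first constraint. Hence the field is admissible, and
$$\mathcal R_N(f)\ge(1-C\varepsilon)(P_0+s_-^2P_2).$$

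For the upper bound put $\Omega=\sqrt{W_0W_2}$ and $\vartheta=(W_2/\Omega)^{2\beta_2}\to0$. Take
$$\lambda_1=\frac{W_0^{-2\beta_1}}{1-\vartheta},\qquad\lambda_2=s_+^2W_2^{-2\beta_2},\qquad a=\begin{cases}(1,\ s(1-\alpha_2))^{\top},&\omega\le\Omega,\\ \alpha_0\,(1,\ s)^{\top},&\omega>\Omega.\end{cases}$$
Then $a=e_1-\Lambda(\omega)^{1/2}b$ with $|b|\le1$. Indeed, in the first range $b_1=0$ and $|b_2|\le1$, while in the second $b_1^2\le1-\vartheta$ and $b_2^2\le\vartheta$. Since $(1,s)^{\top}=Ie_1/I_{11}$, the form $a^{\top}Va$ equals $1/I_{11}+s^2\alpha_2^2V_{22}$ in the first range and $\alpha_0^2/I_{11}$ in the second. By (24),
$$\mathcal R_N(f)\le\frac{P_0}{1-\vartheta}+\frac{\mu_0\Omega}\pi+s_+^2P_2=(1+o(1))P_0+s_+^2P_2.$$

It remains to replace $s_\pm$ by $(1-\bar w)/\bar w$. Uniformly in $x$,
$$s-\frac{1-\bar w}{\bar w}=\frac1{I_{11}}\sum_j\frac{w_{j1}(1-w_{j1}/\bar w)}{w_j^{\top}f}=O\bigl(\sqrt{D_N/N}\bigr).$$
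Moreover, $\sqrt{D_N/N}\,P_2=o(P_0+P_2)$. This is because the left side is at most $\sqrt\varepsilon P_2$ when $D_N\le\varepsilon N$, while $P_2=o(P_0)$ along the $N$ with $D_N>\varepsilon N$.

*Case 3.* A small constant multiple of $z^{(1)}$ is admissible, which gives $\mathcal R_N(f)\ge cP_1$. If (7) holds, then $z^{(1)}$ itself is admissible, and $\mathcal R_N(f)=P_1$.

Suppose that (7) fails, and keep $N$ fixed. Take $\lambda_1=W_1^{-2\beta_1}$ and $\lambda_2=\varepsilon^2\lambda_1$. Then $\Psi=0$ for $\omega\ge W_1$. For $\omega<W_1$ take $b=(\cos\varepsilon t,\sin\varepsilon t)^{\top}$ with $t=V_{12}/V_{11}$. Uniformly in $x$ and $\omega$,
$$a^{\top}Va=\alpha_1^2V_{11}-\varepsilon^2\alpha_1(1-\alpha_1)V_{12}^2/V_{11}+O(\varepsilon^4).$$
By (24), $\pi^{-1}\int\alpha_1(1-\alpha_1)=\lambda_1Q_1/\mu_1$. Hence
$$\mathcal R_N(f)\le P_1+\varepsilon^2\lambda_1\Bigl(Q_2-\frac{Q_1}{\mu_1}\int_0^1\frac{V_{12}^2}{V_{11}}\,dx\Bigr)+O(\varepsilon^4),$$
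which is less than $P_1$ for small $\varepsilon$. □

*Proof of Corollary* 3.4. The assumption means that $P_2=o(P_0)$, so $\mathcal R_N(f)\sim P_0$. Repeat the proof of (5), allowing only matrices $S_\nu$ that are multiples of $e_1e_1^{\top}$. Then $g_2^\zeta=0$. In Step 2, the function $\Psi(V,\Lambda(\omega))$ is replaced by
$$\sup_{t\ge0}\Bigl\{\frac t{1+t(V^{-1})_{11}}-t\lambda_1\omega^{2\beta_1}\Bigr\}=\frac{(1-\sqrt{\lambda_1}\,\omega^{\beta_1})_+^2}{(V^{-1})_{11}}.$$
This function has the same monotonicity and homogeneity as $\Psi$ and is at most $V_{11}$, so Lemma 4.2 applies to it. The corresponding infimum (4) is
$$\inf_{W>0}\Bigl\{Q_1W^{-2\beta_1}+\frac{2\beta_1^2\,\mu_0W}{\pi(\beta_1+1)(2\beta_1+1)}\Bigr\}=P_0.$$
The remainders in Step 2 are $O(LT\sigma^2)=o(\mathcal R_N(f))=o(P_0)$. Thus (20) still holds, and Steps 3 and 4 are unchanged. □

*Proof of Theorem* 3.5. Let $K\ge1$ be an integer and let $q$ be a linear function. Approximate $h_1$ in $\mathcal S$ by using the coefficients $X^0_{\nu1}$ in the groups with $k_m\le K$, and the coefficients of $q$ in the other groups. The former groups involve at most $2K+1$ levels. By (2), (13) and (14),
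$$\mathsf E\|\hat h_1-h_1\|_2^2\le\frac{CKL}\Delta+\sum_{|n|>KL}|c_n(h_1-q)|^2+\frac{C\ln^6\Delta}\Delta+C\tau(\Delta^L).$$
The choice $q=0$, $KL\asymp\sqrt\Delta$ proves consistency.

In the Hölder case, choose $q$ so that $h_1-q$ has equal values at $0$ and $1$. Its periodic extension is Hölder of order $\beta$. By Jackson's theorem, the second term is at most $C(KL)^{-2\beta}$. The same decomposition of each $h_i$ gives $\tau(\Delta^L)\le C\Delta^{-L\min(1,2\beta)}\le C/\Delta$. Now take $KL\asymp\Delta^{1/(2\beta+1)}$. □

## 5. Concluding remarks

Formula (4) gives the asymptotic minimax risk on Sobolev classes of bounded densities for every sequence of known concentrations that permits uniformly consistent estimation of all the components. Adaptation to the orders and radii of the balls costs nothing to first order.

The estimator (3) need not be a density. Projecting it in $L_2$ onto the closed convex set of densities cannot increase the loss, so all the upper bounds hold for the projected estimator too.

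The results are asymptotic, the number of components is fixed, and the sieve was not designed for fast computation. The upper bounds concern the estimator (3); we make no new claim about the histogram estimator of [9] itself.
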